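# Minimax H-Divergence Estimation via an Ideal Source-Only Discriminator

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual adversarial adaptation must measure the $\mathcal H$-divergence between two domains from a small buffer of source samples. Shen, Ji, Ma and Gao add a frozen source-only head whose score should grow with the source density. We determine what this property is worth. In our model the features lie in $\{0,1\}^d$, the head orders them exactly by source probability but is not calibrated, the target distribution is known, and the buffer holds $m$ independent samples, $2\le m\le 2^d$. For linear discriminators the minimax error remains of order $\min\{1,\sqrt{d/m}\}$, so the head gains at most a constant factor. For unrestricted discriminators it is of order

$$\min\Big\{1,\ \sqrt{\frac{d}{m\log m}}+\Big(\frac{d}{m\log^2m}\Big)^{1/3}\Big\}.$$

The second result gives the minimax rate for estimating the total variation distance between monotone distributions. It improves both the upper and the lower bound of Daskalakis, Diakonikolas, Servedio, Valiant and Valiant. At high accuracy, estimating the distance is cheaper than learning the source by a *squared* logarithm.

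## 1 Introduction

Unsupervised domain adaptation transfers a classifier from a labeled source domain to an unlabeled target domain. Adversarial methods do so by reducing the $\mathcal H$-divergence between the two feature distributions [2]. In the continual setting only $m$ source samples survive into the adaptation phase. For discriminators of VC dimension $V$, the classical estimate of the divergence then has source-side error $O(\sqrt{V/m})$.

Shen et al. [1] address this error with a second discriminator, trained on the source alone and then frozen. Their ideal for it is a one-class score that is higher where the source is denser. Their Theorem 3 shows that a head with suitable margins shrinks the coefficient of the source Rademacher term. It leaves open whether the head can improve the rate in $m$.

We grant the head the strongest form of the ordering property: it ranks all feature vectors without a mistake. We then allow any estimator to combine it with the buffer.

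**Contributions.** For features in $\{0,1\}^d$, a known target and $2\le m\le2^d$, we prove the following.

(i) We find the minimax error for unrestricted discriminators up to absolute constants (Theorem 2). The upper bound uses a new estimator. It writes each source probability as a sum of nonnegative increments, and exploits the fact that polynomials resolve small nonnegative numbers unusually well.

(ii) We show that an ideal head does not improve the rate for linear discriminators, even by a logarithm (Theorem 3).

(iii) We find the worst-case error over classes of VC dimension at most $V$, also for heads that may misorder nearly equal probabilities (Proposition 1).

## 2 Preliminary

**Source-side estimation.** The feature extractor is fixed, and $S,T$ are the source and target distributions on $\{0,1\}^d$. For a class $\mathcal H$ of subsets, let

$$d_{\mathcal H}(S,T)=\sup_{h\in\mathcal H}|S(h)-T(h)|.$$

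This is the divergence of [2] up to a factor 2. Write $\mathcal H_{\rm lin}$ for the affine halfspaces and $\mathcal H_{\rm all}$ for all subsets. The latter gives the total variation distance. Unrestricted discriminators are also the setting of Proposition 1 in [1].

Logarithms are natural and $L=\log m$. The letters $c,C$ and the symbol $\asymp$ refer to absolute constants. The benchmark is the following classical bound.

**Theorem 1** ([5, Section 3]). *Let $\mathcal H$ have VC dimension at most $V$, where $V\ge1$. For any points $z_1,\dots,z_k$ and independent uniform signs $\sigma_i$,*

$$\mathbb E\sup_{h\in\mathcal H}\Big|\frac1k\sum_i\sigma_i\mathbf 1[z_i\in h]\Big|\le C\sqrt{V/k}.$$

*Consequently the empirical distribution $S_m$ of $m$ samples satisfies $\mathbb E\,d_{\mathcal H}(S_m,S)\le C\sqrt{V/m}$.*

**Ideal source-only heads.**

**Definition 2.1.** For $0\le\gamma\le1$, a head $f_0:\{0,1\}^d\to\mathbb R$ is *$\gamma$-ideal* for $S$ if $f_0(x)\ge f_0(y)$ implies $(1+\gamma)S(x)\ge S(y)$. It is *ideal* if this holds with $\gamma=0$.

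An estimator receives all of $f_0$, all of $T$, and a buffer $\mathcal M\sim S^m$. Its minimax error is

$$R_\gamma(\mathcal H,m)=\inf_{\hat d}\ \sup_{S,\,T,\ f_0\ \gamma\text{-ideal for }S}\ \mathbb E\big|\hat d(f_0,T,\mathcal M)-d_{\mathcal H}(S,T)\big|,$$

and we write $R=R_0$.

The link between score and probability is unknown. This matters: a head that reported $S(x)$ itself would make the buffer unnecessary. Our lower bounds concern what the ordering property guarantees.

## 3 Methodology

We describe the estimator for $\mathcal H_{\rm all}$. Number the feature vectors $0,\dots,2^d-1$ by decreasing score. Their source probabilities then satisfy $p_0\ge p_1\ge\cdots$. Put $p_x=0$ for $x\ge2^d$.

### 3.1 Localizing the Source Probabilities

Let $\hat S$ be the empirical distribution of $\lfloor m/2\rfloor$ pilot samples. Put $\eta=C_0\sqrt{L/m}$, where $C_0\ge3$ is a large constant.

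Start with the block $\{0\}$ and the octaves $O_i=[2^i,2^{i+1})$, $0\le i<d$. For a block $B$, let $B^-$ and $B^+$ be the adjacent intervals of the same length on its left and right. Recursively halve $B$ whenever

$$|B|>1\quad\text{and}\quad \sqrt{\hat S(B^-)}-\sqrt{\hat S(B^+)}>3\eta .$$

For each final block, with $u=\sqrt{\hat S(B)}$, define

$$b_B=\frac{(u-6\eta)_+^2}{|B|},\qquad W_B=(u+6\eta)^2-(u-6\eta)_+^2,\qquad \Delta_B=\frac{W_B}{|B|}.$$

With high probability, $p_x\in[b_B,b_B+\Delta_B]$ for all $x\in B$.

### 3.2 Rounding Nonnegative Increments

Fix a final block $B$, of length $2^s$. Put $g_z=(p_z-b_B)/\Delta_B$ on $B$, and $g_z=0$ to its right. For $x\in B$ and $0\le j\le s$, let $A_j(x)$ be the average of $g$ over $[x,x+2^{s-j})$. Set $A_{-1}=0$ and $y_j(x)=A_j(x)-A_{j-1}(x)$. Then

$$p_x=b_B+\Delta_B\sum_{j=0}^s y_j(x).\tag{1}$$

When the localization is correct, monotonicity makes every increment nonnegative, and $y_j$ has average $O(2^{-j})$ over the block. The next lemma takes advantage of both facts. Here $\|\cdot\|$ is the total variation norm of a signed measure.

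**Lemma 1.** *For each integer $D\ge0$ there are signed measures $\nu_{D,0},\dots,\nu_{D,D}$ on $[0,1]$ such that $\kappa_D(y)=\sum_k y^k\nu_{D,k}$ is a probability measure for every $y\in[0,1]$, and*

$$\int|v-y|\,\kappa_D(y)(dv)\le\frac{C\sqrt y}{D+1},\qquad \sum_k\|\nu_{D,k}\|\le(4e)^D.$$

*Moreover, $\kappa_0(y)=\delta_0$.*

Fine increments are hard to measure, so only low-degree polynomials in them can be estimated. They are also small, so the factor $\sqrt y$ makes low degree sufficient. We use the degrees

$$D_j=\lfloor c_0L\,2^{-j/4}\rfloor,$$

where $c_0\le1$ is a small constant.

From the remaining samples, simulate independent Poisson processes $\Pi_j$ with intensities $m_jp$, where $m_j=2^{-j}m/8$. If the samples run out, output $0$.

Given the pilot, $y_j(x)=\beta+\sum_{z\in B}\alpha_zp_z$ with known coefficients. Define $U_k$ by

$$\sum_{k\ge0}U_k\frac{\zeta^k}{k!}=e^{\zeta\beta}\prod_{z\in\Pi_j\cap B}\Big(1+\frac{\zeta\alpha_z}{m_j}\Big),\tag{2}$$

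where points are counted with multiplicity. Put $\hat\kappa_{x,j}=\sum_{k\le D_j}U_k\nu_{D_j,k}$. Let $\hat P_x$ be the image of the product measure $\bigotimes_j\hat\kappa_{x,j}$ under $(v_j)\mapsto b_B+\Delta_B\sum_jv_j$.

Finally, let $\hat Q_x$ be the point mass at $T(x)$. The estimate is

$$\hat d=\frac12\sum_x\iint|v-w|\,\hat P_x(dv)\,\hat Q_x(dw),\tag{3}$$

clipped to $[0,1]$. If $T$ is unknown but has its own ideal head, we build $\hat Q_x$ from $m$ target samples in the same way as $\hat P_x$.

## 4 Theoretical Analysis

We first show that this estimator attains the minimax rate. Proofs are in the appendix.

**Theorem 2.** *For $2\le m\le2^d$,*

$$R(\mathcal H_{\rm all},m)\asymp\min\Big\{1,\ \sqrt{\frac d{m\log m}}+\Big(\frac d{m\log^2m}\Big)^{1/3}\Big\}.$$

*The upper bound also holds if $T$ is available only through $m$ independent samples and an ideal head of its own. The lower bound holds even if $T$ is known and $f_0$ is ideal for both domains.*

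**Remark.** Let $2^{-d/4}\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small absolute constant. Inverting the rate, the buffer size needed for error $\varepsilon$ is

$$\Theta\Big(\frac{d}{\varepsilon^2\log(d/\varepsilon)}+\frac{d}{\varepsilon^3\log^2(d/\varepsilon)}\Big).\tag{4}$$

Learning the source from the same information takes $\Theta(d/\varepsilon^3)$ samples [3]. Once $\varepsilon\le1/\log(d/\varepsilon)$, the saving is therefore $\log^2(d/\varepsilon)$. Without a head, even constant accuracy takes order $2^d/d$ samples [6].

Next we turn to linear discriminators, where the head has no such effect.

**Theorem 3.** *For all $d,m\ge1$, $\ R(\mathcal H_{\rm lin},m)\asymp\min\{1,\sqrt{d/m}\}$.*

**Remark.** The plug-in estimate attains this rate while ignoring the head. Thus the ordering property can justify a better constant on the source side, but no better rate. At small constant accuracy, an ideal head even makes the larger class easier: $\mathcal H_{\rm all}$ needs $\Theta(d/\log d)$ samples, whereas $\mathcal H_{\rm lin}$ needs $\Theta(d)$.

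Finally we consider intermediate classes and imperfect heads.

**Proposition 1.** *For $V\ge1$, $0\le\gamma\le1$ and $2\le m\le2^d$,*

$$\sup_{\mathrm{VC}(\mathcal H)\le V}R_\gamma(\mathcal H,m)\asymp\min\Big\{1,\ \sqrt{\frac Vm},\ \gamma+\Big(\frac dm\Big)^{1/3}\Big\}.$$

**Remark.** In the worst case, the head replaces $V$ in the classical bound by $\min\{V,\ \gamma^2m+(d^2m)^{1/3}\}$ and does no more. The logarithmic savings of Theorem 2 do not extend to general classes.

## 5 Related Works

**Monotone distributions.** An ideal head makes $S$ monotone in a known total order. Birgé [3] found the rate for learning such distributions, and Devroye and Reddad [13] studied adaptive tree partitions for them.

The closest work is that of Daskalakis et al. [4]. For estimating the distance on $2^d$ points, they prove an upper bound $O(d/(\varepsilon^3\log d))$ and a constant-accuracy lower bound $\Omega(d/(\log d\,\log\log d))$. Their reduction produces an unstructured problem on $O(d/\varepsilon)$ cells. Optimal estimators for that problem [6, 7] use order $d/(\varepsilon^3\log(d/\varepsilon))$ samples. Formula (4) closes the gap, and shows that this route loses a factor $\min\{1/\varepsilon,\log(d/\varepsilon)\}$. Monotonicity in the coordinatewise order of the cube [18] is a different assumption.

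**Nonsmooth functionals.** Polynomial approximation, unbiased estimation of monomials and moment matching come from Lepski, Nemirovski and Spokoiny [8] and Cai and Low [9]. Their discrete forms are developed in [7, 11]. Cai and Low already exploit a known bound on the parameters. For the $L_1$ norm over Nikolskii–Besov balls of smoothness one and finite integrability index, the rate is $(m\log m)^{-1/3}$ [10], with a single logarithm.

Lemma 1 is a positive-kernel form of the classical Jackson–Timan–Telyakovskii estimates [14]. Our contribution is to apply it, with decreasing degrees, to the increments (1). Our priors are related to the tolerant-testing lower bounds of Canonne et al. [12]. Theorem 3 uses the standard second-moment calculation for planted rank-one models.

**Estimation with side information.** Earlier models supply exact probabilities [15], approximate frequencies [16], or qualities attached to samples [17]. Our head supplies only an order.

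## 6 Conclusion

A head that perfectly orders binary features by source probability leaves the minimax rate for linear discriminators unchanged. For unrestricted discriminators it reduces the buffer from exponential in $d$ to (4).

These results concern the value of the divergence for a fixed feature extractor, not the dynamics of adversarial training. Our estimator sorts the whole feature space, so we make no claim of computational efficiency. We do not know how much misordering the squared-logarithm saving tolerates.

## A Proof of Theorem 2: Upper Bound

We may assume that $m$ exceeds an absolute constant and that $d\le mL$. Otherwise the claimed bound is of constant order.

*Proof of Lemma 1.* Let $n=\lfloor D/3\rfloor+1$, and write $y=\sin^2\theta$ with $\theta\in[0,\pi/2]$. Put

$$F(t)=\Big(\frac{\sin nt}{n\sin t}\Big)^2=\Big(\frac1n\sum_{k=0}^{n-1}\cos\big((n-1-2k)t\big)\Big)^2.$$

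This is an even trigonometric polynomial of degree $n-1$ in $2t$, with values in $[0,1]$. The second formula gives $1-F(t)\le2n|t|$. The first gives $F(t)\le(\pi/(2nt))^2$ for $|t|\le\pi/2$. Hence the probability density $J\propto F^2$ on $[-\pi/2,\pi/2]$ has second moment at most $C/n^2$.

Draw $t\sim J$ and let $v=\sin^2(\theta+t)$. Since $|v-y|\le|t|(2\sqrt y+|t|)$,

$$\mathbb E|v-y|\le C(\sqrt y/n+1/n^2).$$

Let $\kappa_D(y)$ be the law of the variable that equals $0$ with probability $F(\theta)$ and equals $v$ otherwise. We have

$$F(\theta)\,y\le\min\{y,n^{-2}\}\le\sqrt y/n,\qquad 1-F(\theta)\le\min\{1,\pi n\sqrt y\}.$$

So its mean distance from $y$ is at most $C\sqrt y/n$, and $n\ge(D+1)/3$. For $D=0$ we have $F=1$, so $\kappa_0=\delta_0$.

For a Borel set $A$, extend $J$ with period $\pi$ and write

$$\Pr(v\in A)=\int_{-\pi/2}^{\pi/2}\mathbf 1_A(\sin^2t)\,J(t-\theta)\,dt.$$

This is an even trigonometric polynomial of degree at most $2(n-1)$ in $2\theta$. It is therefore a polynomial of at most that degree in $y=(1-\cos2\theta)/2$. Thus $\kappa_D(y)(A)$ has degree at most $3(n-1)\le D$ in $y$.

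For $D\ge1$, Lagrange interpolation gives $\kappa_D(y)=\sum_{i=0}^D\ell_i(y)\kappa_D(i/D)$. The absolute values of the coefficients of $\ell_i$ sum to at most $(2D)^D/(i!(D-i)!)$. Summing over $i$ gives $(4D)^D/D!\le(4e)^D$. ∎

**Lemma 2.** *In (2), suppose $y=\beta+\sum_z\alpha_zp_z\in[0,1]$, and put $\tau=\sum_z\alpha_z^2p_z/m_j$. Then $U_0=1$, $\mathbb EU_k=y^k$ and $\mathbb EU_k^2\le(1+k\tau)^k$.*

*Proof.* Let $G(\zeta)$ be the right side of (2). The Poisson generating function gives

$$\mathbb EG(\zeta)=e^{\zeta y},\qquad \mathbb EG(\zeta)G(\xi)=e^{(\zeta+\xi)y+\zeta\xi\tau}.$$

Comparing coefficients gives the mean, and also $\mathbb EU_k^2=\sum_i\binom ki^2i!\,\tau^iy^{2k-2i}$. Now use $\binom ki\,i!\le k^i$. ∎

The relative VC inequalities [5, Theorem 5.1], applied to intervals, state that for $C_0$ large enough, with probability at least $1-1/m$, every interval $I$ satisfies $|\hat S(I)-S(I)|\le\eta\max\{\hat S(I),S(I)\}^{1/2}$. This implies

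$$\Big|\sqrt{\hat S(I)}-\sqrt{S(I)}\Big|\le\eta\quad\text{for all intervals }I.\tag{5}$$

From now on we condition on a pilot satisfying (5).

**Lemma 3.** *Let $K$ be the number of final blocks, and let $a(B)$ be the first point of $B$. Then:*

1. $K\le C\big(d+(d/\eta)^{2/3}\big)$.
2. $p_x\in[b_B,b_B+\Delta_B]$ *for all* $x\in B$.
3. $\eta\sqrt{S(B)}\le W_B\le C\eta\big(\sqrt{S(B)}+\eta\big)$.
4. $\sum_B|B|\,p_{a(B)}\le p_0+\sum_i2^ip_{2^i}\le3$.

*Proof.* (1) By (5), a block that is split has $\sqrt{S(B^-)}-\sqrt{S(B^+)}>\eta$. Consider the $2^r$ dyadic subintervals of $O_i$ at depth $r$, where $1\le r\le i$. These differences are nonnegative. Their sum telescopes to at most $2\sqrt{S(B_0)}$, where $B_0$ consists of the last $2^{i-r}$ points of $O_{i-1}$. Monotonicity gives $S(B_0)\le2^{1-r}S(O_{i-1})$.

With $w_i=S(O_{i-1})/\eta^2$, the number of splits in $O_i$ is therefore at most

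$$1+\sum_{r\ge1}\min\{2^r,\ 3\sqrt{w_i}\,2^{-r/2}\}\le1+Cw_i^{1/3}.$$

Hölder's inequality gives $\sum_iw_i^{1/3}\le(d/\eta)^{2/3}$.

(2) If $|B|>1$, both $|B|p_x$ and $S(B)$ lie in $[S(B^+),S(B^-)]$. Since $B$ was not split, the square roots of these endpoints differ by at most $5\eta$. Thus $\big|\sqrt{|B|p_x}-u\big|\le6\eta$. For a singleton this follows directly from (5).

(3) Factoring the difference of squares gives $6\eta(u+6\eta)\le W_B\le24\eta(u+6\eta)$. Apply (5).

(4) The first inequality follows from monotonicity within each octave. For the second, use $p_0+p_1\le1$ and $2^ip_{2^i}\le2S(O_{i-1})$ for $i\ge1$. ∎

**Lemma 4.** *Each $\hat P_x$ has total mass one, and $\bar P_x=\mathbb E\hat P_x$ is a probability measure. For $c_0$ small enough:*

1. $\sum_x\int|v-p_x|\,\bar P_x(dv)\le C\big(\sqrt{d/(mL)}+(d/(mL^2))^{1/3}\big)$.
2. $\mathbb E\|\hat P_x\|^2\le m^{1/20}$.
3. *Let $(\varphi_x)$ be random functions, independent of the processes $\Pi_j$, whose Lipschitz constants satisfy $\mathbb E\Gamma_x^2\le m^{1/20}$. Then*
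$$\mathbb E\Big|\sum_x\int\varphi_x\,d(\hat P_x-\bar P_x)\Big|^2\le CL^5m^{-9/10}.$$

*Proof.* Since $\kappa_D(y)$ always has mass one, $\nu_{D,0}$ has mass one and the other $\nu_{D,k}$ have mass zero. As $U_0=1$, each $\hat P_x$ has mass one.

Fix $B$ and write $a=a(B)$. By Lemma 3(2), $g$ is nonincreasing on $[a,\infty)$ with values in $[0,1]$. Hence $y_j(x)\in[0,1]$. Lemma 2 gives $\mathbb E\hat\kappa_{x,j}=\kappa_{D_j}(y_j(x))$. These measures are independent across $j$. So $\bar P_x$ is the law of the right side of (1) after each increment is rounded independently by Lemma 1.

(1) For $j\ge1$ we have $y_j(x)\le g_x-g_{x+2^{s-j+1}}$. Telescoping gives

$$\sum_{x\in B}y_j(x)\le2^{1-j}|B|\,g_a,$$

and this also holds for $j=0$. By Lemma 1 and Cauchy–Schwarz, the block contributes at most

$$C\Delta_B\sum_j\frac{2^{j/4}}{c_0L}\,|B|\sqrt{2^{1-j}g_a}\ \le\ \frac{CW_B\sqrt{g_a}}{L}.$$

We claim that $W_B^2g_a\le C\eta^2|B|p_a$. If $S(B)\ge\eta^2$, then $W_B^2\le C\eta^2S(B)\le C\eta^2|B|p_a$, and $g_a\le1$. Otherwise $W_B\le C\eta^2$, and $W_Bg_a\le|B|p_a$.

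Summing over blocks with Cauchy–Schwarz and Lemma 3 bounds the total by

$$\frac{C\eta\sqrt K}{L}\le \frac{C\big(\eta\sqrt d+\eta^{2/3}d^{1/3}\big)}{L}.$$

Substituting $\eta=C_0\sqrt{L/m}$ proves (1).

(2) The coefficients of $y_j(x)$ satisfy $|\alpha_z|\le2^j/W_B$. By Lemma 3(3),

$$\tau\le\frac{4^jS(B)}{W_B^2\,m_j}\le\frac{8^{j+1}}{m\eta^2}\le\frac{8^j}L.$$

Since $D_j\le L$, Lemmas 1 and 2 and Minkowski's inequality give $\mathbb E\|\hat\kappa_{x,j}\|^2\le\big(16e^2(1+8^j)\big)^{D_j}$. By independence,

$$\mathbb E\|\hat P_x\|^2\le\exp\Big(Cc_0L\sum_{j\ge0}(j+1)2^{-j/4}\Big),$$

where $C$ does not depend on $c_0$. This is at most $m^{1/20}$ for $c_0$ small enough.

(3) For large $m$, at most $L$ of the degrees $D_j$ are nonzero. So $\hat P_x$ is supported on $[b_B,b_B+L\Delta_B]$. Both $\hat P_x$ and $\bar P_x$ have mass one, so we may assume $\varphi_x(b_B)=0$.

Given $(\varphi_x)$, the contributions of different blocks are centered and independent, because they use disjoint parts of the Poisson processes. The second moment is therefore at most

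$$\sum_B\mathbb E\Big(\sum_{x\in B}\Gamma_xL\Delta_B\|\hat P_x\|\Big)^2\le L^2m^{1/10}\sum_BW_B^2.$$

Lemma 3 and $d\le mL$ give $\sum_BW_B^2\le C\eta^2(1+\eta^2K)\le CL^3/m$. ∎

*Proof of the upper bound.* The Poisson processes request at most $m/4$ points on average. By Chebyshev's inequality they request more than $m/2$ with probability at most $4/m$. This event and the failure of (5) add $O(1/m)$ to the error of the clipped estimate. If $T$ is sampled, the same holds for the target, and we condition on a good target pilot too.

In (3), first replace $\hat P_x$ by $\bar P_x$. The function $v\mapsto\int|v-w|\,\hat Q_x(dw)$ has Lipschitz constant at most $\|\hat Q_x\|$, so Lemma 4(3) applies. If $T$ is sampled, next replace $\hat Q_x$ by its mean $\bar Q_x$. Lemma 4(3) applies again, now with 1-Lipschitz functions. The expected change is at most $CL^{5/2}m^{-9/20}\le C(mL^2)^{-1/3}$.

Both remaining measures are probability measures. By the triangle inequality and Lemma 4(1), the resulting expression is within the claimed bound of $\frac12\sum_x|S(x)-T(x)|$. ∎

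## B Proof of Theorem 2: Lower Bound

We begin with a two-point bound. Suppose some set in $\mathcal H$ contains $x$ but not $y$. Let $T$ be uniform on $\{x,y\}$, and let the head rank $x$ first and $y$ second. Compare $S=T$ with $S=(\frac12+t,\frac12-t)$, where $t=1/(8\sqrt m)$. The divergences are $0$ and $t$, while the two buffer laws have Kullback–Leibler divergence at most $4mt^2=1/16$. Le Cam's method gives

$$R(\mathcal H,m)\ge c/\sqrt m.\tag{6}$$

This settles every lower bound in the paper when $m$ is bounded. We henceforth take $m$ large, and in particular $m\ge100$.

**Lemma 5.** *Consider two priors on $(\omega,u)$, with $u\in[0,\infty)^K$. Let $\omega$ determine $\mathcal H$, $f_0$, $T$ and distributions $E_1,\dots,E_K$, and put $S=\sum_iu_iE_i/\sum_iu_i$. Given $(\omega,u)$, let the $N_i\sim\mathrm{Poisson}(\lambda u_i)$ be independent, where $\lambda=4m/K$. Assume that:*

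- *under the first prior, with probability at least $0.9$, $\sum_iu_i\ge K/2$ and $d_{\mathcal H}(S,T)\le\alpha$;*
- *under the second, with probability at least $0.9$, $\sum_iu_i\ge K/2$ and $d_{\mathcal H}(S,T)\ge2\alpha$;*
- *the two laws of $(\omega,N_1,\dots,N_K)$ are within total variation distance $0.05$.*

*Then every estimator, even one that knows $\omega$, errs by at least $\alpha/2$ with probability greater than $1/3$ on one of these instances.*

*Proof.* Draw $N_i$ points from each $E_i$, shuffle them, and keep the first $m$. If $\sum_iu_i\ge K/2$, there are enough points with probability at least $1-2/m$. Given that there are enough, the kept points have law $S^m$.

An estimator violating the conclusion, thresholded at $3\alpha/2$, would test the two priors with errors summing to at most $2(0.1+0.02+1/3)<0.95$. This contradicts the third assumption. ∎

**Lemma 6.** *For $0<\delta\le1/3$ there are $K$ consecutive integer intervals, of total length at most $K^2e^{3\delta K}$, with the following property. If $E_i$ is uniform on the $i$th interval, then $\sum_iu_iE_i$ is nonincreasing for every $u\in[1-\delta,1+\delta]^K$.*

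*Proof.* Take lengths $\ell_1=1$ and $\ell_{i+1}=\lceil(1+3\delta)\ell_i\rceil$. Monotonicity follows from $(1+\delta)/(1-\delta)\le1+3\delta$. Induction gives $\ell_i\le ie^{3\delta i}$. ∎

**Lemma 7.** *Let $I$ be a compact interval containing $[1-\rho,1+\rho]$, where $\rho>0$. Suppose every polynomial $Q$ of degree at most $D$ satisfies*

$$|Q'(u)|\le\frac{\sup_I|Q|}{2\rho}\qquad\text{for }|u-1|\le\rho.\tag{7}$$

*For $0<s\le1/4$ there are probability measures $\mu_0,\mu_1$ on $I$, with equal moments up to order $D$, such that*

$$\mathbb E_{\mu_0}|u-1|\le3s^2\rho,\qquad \mathbb E_{\mu_1}|u-1|\le2s\rho,$$

*and $\mu_1$ gives mass at least $1/3$ to each of $1\pm s\rho$.*

*Proof.* Work in the variable $t=(u-1)/\rho$. Let $P$ have degree at most $D$ and satisfy $|P(t)|\le1+|t|$ on the interval. Write $P(t)=P(0)+tQ(t)$.

For $|t|\ge1$ we have $|Q(t)|\le3$. For $|t|\le1$, (7) then gives $|Q(t)|\le3+\frac12\sup|Q|$. Hence $\sup|Q|\le6$, and $|Q'|\le3$ on $[-1,1]$. It follows that

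$$\Big|\frac{P(s)+P(-s)}2-P(0)\Big|=\frac s2\,|Q(s)-Q(-s)|\le3s^2.$$

By the Hahn–Banach and Riesz theorems, this functional of $P$ is represented by a signed measure $\nu$ with $\int(1+|t|)\,d|\nu|\le3s^2$. The positive measures $\delta_0+\nu^+$ and $\frac12(\delta_s+\delta_{-s})+\nu^-$ therefore have equal moments up to order $D$. Their common mass lies in $[1,1+3s^2]$. Normalizing them gives $\mu_0$ and $\mu_1$. ∎

**Lemma 8.** *Let $K\le m^2$ be sufficiently large, $\lambda=4m/K$ and $D=\lceil9L\rceil$. Let $I=[a-b,a+b]\subset[0,\infty)$ and $\rho\le1/2$ satisfy the hypotheses of Lemma 7, with $\lambda b^2/a\le L$. Let $E_1,\dots,E_K$ be distributions on $[0,2^d)$ such that $\sum_iu_iE_i$ is nonincreasing for all $u\in I^K$, and $\|\sum_iv_iE_i\|_1\ge\frac12\|v\|_1$ for all $v\in\mathbb R^K$. Then $R(\mathcal H_{\rm all},m)\ge c\rho$.*

*Proof.* Take $f_0(x)=-x$, $T=\frac1K\sum_iE_i$ and $s=1/720$. The head is ideal for $T$, since $1\in I$. Draw the $u_i$ independently from $\mu_0$ or from $\mu_1$. We check the assumptions of Lemma 5 with $\alpha=s\rho/24$. Put $\pi=u/\sum_iu_i$ and $X=\frac1K\sum_i|u_i-1|$.

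Under $\mu_0$, Markov's inequality gives $X\le30s^2\rho=\alpha$ with probability at least $0.9$. On this event $\sum_iu_i\ge K/2$, and the divergence is at most $\frac12\|\pi-\mathbf 1/K\|_1\le X\le\alpha$.

Under $\mu_1$, with probability at least $0.9$, we have $X\le1/2$ and each of the values $1\pm s\rho$ occurs at least $K/4$ times. This follows from Markov's and Chebyshev's inequalities. On this event $K/2\le\sum_iu_i\le3K/2$. Pairing the two kinds of indices gives $\|\pi-\mathbf 1/K\|_1\ge s\rho/3$. The divergence is thus at least $s\rho/12=2\alpha$.

Let $\Lambda_u$ be the likelihood ratio of $\mathrm{Poisson}(\lambda u)$ to $\mathrm{Poisson}(\lambda a)$. Under the latter law, $\mathbb E\Lambda_u\Lambda_v=e^{\lambda(u-a)(v-a)/a}$. Expanding the exponential and using the matched moments,

$$\mathbb E\Big(\int\Lambda_u\,d(\mu_0-\mu_1)\Big)^2\le4\sum_{k>D}\frac{L^k}{k!}\le4e^{eL-D}\le4m^{-6}.$$

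So the two laws of each count are within total variation distance $m^{-3}$. The joint laws are within $Km^{-3}\le0.05$. ∎

*Proof of the lower bound.* Since $m\le2^d$, $d$ is large as well. Put $z=dL/m$, so that the claimed rate is $\min\{1,(z^{1/2}+z^{1/3})/L\}$. We use Bernstein's inequality: a polynomial of degree at most $D$ on $[a_1,a_2]$ satisfies

$$|Q'(u)|\le \frac{D\sup|Q|}{\sqrt{(u-a_1)(a_2-u)}}.$$

*Case $z<12$.* Take

$$\delta=z^{1/3}/10,\qquad K=\lfloor d/(30\delta)\rfloor,\qquad I=[1-\delta,1+\delta],\qquad\rho=\delta/(4D).$$

Then $\delta<1/4$, $K$ is large, and $K\le(d^2m)^{1/3}\le m^2$. Bernstein's inequality gives (7). Since $K\ge d/(60\delta)$, we have $\lambda\delta^2\le0.24L$.

Use the distributions of Lemma 6. Their supports are disjoint, and they fit in the domain because

$$K^2e^{3\delta K}\le d^{4/3}2^{2d/3}e^{d/10}\le2^d.$$

Lemma 8 gives $R\ge cz^{1/3}/L$.

*Case $z\ge12$.* Take

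$$K=\min\{\lfloor d/2\rfloor,\lfloor mL\rfloor\},\qquad A=\frac{KL}{2m},\qquad I=[0,A],\qquad\rho=\frac{\sqrt A}{6D}.$$

Then $2\le A\le L^2/2$, so $K$ is large and $\rho\le1/2$. Also $\lambda b^2/a=\lambda A/2=L$. On $[1/2,3/2]$ we have $u(A-u)\ge A/8$, which gives (7).

Let $E_i$ be uniform on $[0,4^i)$. Every nonnegative combination of these is nonincreasing. The intervals $J_i=[4^{i-1},4^i)$ are disjoint and $E_i(J_i)=3/4$. Hence

$$\Big\|\sum_jv_jE_j\Big\|_1\ge\sum_i\Big|\sum_jv_jE_j(J_i)\Big|\ge\Big(\frac34-\frac14\Big)\|v\|_1.$$

Lemma 8 gives $R\ge c\min\{1,z^{1/2}/L\}$.

In each case the bound obtained is the dominant term of the claimed rate. ∎

## C Proof of Theorem 3

**Lemma 9.** *There are absolute positive integers $n_0,C_1$ with the following property. Let $n\ge n_0$, $K=C_1n$ and $0<\delta\le\min\{\frac13,\frac18\sqrt{n/m}\}$. Suppose that each address list $\omega=(a_i,b_i)_{i\le K}\in([n]^2)^K$ comes with:*

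- *disjoint nonempty cells $Z_1,\dots,Z_K$, with uniform distributions $E_i$;*
- *a head that is $\gamma$-ideal for $\sum_iu_iE_i/\sum_iu_i$ whenever $u\in[1-\delta,1+\delta]^K$;*
- *a class $\mathcal H_\omega$ of VC dimension at most $9n$. For all $w,w'\in\{\pm1\}^n$ it has a set $h_{w,w'}$ that contains $Z_i$ if $w_{a_i}=w'_{b_i}=1$ and is disjoint from $Z_i$ otherwise.*

*Then $\max_\omega R_\gamma(\mathcal H_\omega,m)\ge c\delta$.*

*Proof.* Draw $\omega$ uniformly, and put $T=\frac1K\sum_iE_i$ and $u_i=1+\delta\sigma_i$. Under the first prior, the $\sigma_i$ are independent uniform signs. Under the second, $\sigma_i=w_{a_i}w'_{b_i}$ for independent uniform $w,w'$. With $\bar\sigma$ the mean of the $\sigma_i$,

$$S(h)-T(h)=\frac{\delta}{1+\delta\bar\sigma}\cdot\frac1K\sum_i(\sigma_i-\bar\sigma)E_i(h).$$

Under the first prior, represent $E_i(h)$ as the expectation of $\mathbf 1[z_i\in h]$ for $z_i\sim E_i$. Jensen's inequality, Theorem 1 and $\mathbb E|\bar\sigma|\le K^{-1/2}$ give $\mathbb E\,d_{\mathcal H_\omega}(S,T)\le C\delta\sqrt{n/K}$. For $C_1$ large enough, the divergence is at most $\delta/16$ with probability at least $0.9$.

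Under the second prior, apply the law of large numbers to $w,w'$ and then to the addresses. For $n\ge n_0$, with probability at least $0.9$, the set $h_{w,w'}$ contains at least $K/5$ cells and $\bar\sigma\le1/4$. All these cells have $\sigma_i=1$. The divergence is then at least $\delta\cdot\frac{12}{13}\cdot\frac15\cdot\frac34>\delta/8$.

It remains to compare the observations. Let

$$P_\pm=\mathrm{Poisson}(\lambda(1\pm\delta)),\qquad P_0=\frac{P_++P_-}2,\qquad\phi=\frac{P_+-P_-}{2P_0}.$$

Then $|\phi|\le1$, $\mathbb E_{P_0}\phi=0$, and

$$\tau:=\mathbb E_{P_0}\phi^2\le\sum_k\Big(\sqrt{P_+(k)}-\sqrt{P_-(k)}\Big)^2\le\lambda\big(\sqrt{1+\delta}-\sqrt{1-\delta}\big)^2\le2\lambda\delta^2.$$

Hence $\tau K/n\le1/8$.

The likelihood ratio of the second law of $(\omega,N)$ to the first is $\mathbb E_{w,w'}\prod_i\big(1+w_{a_i}w'_{b_i}\phi(N_i)\big)$. Let $\xi,\xi'$ be independent averages of $n$ uniform signs. The second moment of the ratio equals

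$$\mathbb E(1+\tau\xi\xi')^K\le\mathbb Ee^{\tau K\xi\xi'}\le\mathbb Ee^{\tau^2K^2\xi^2/(2n)}\le\big(1-(\tau K/n)^2\big)^{-1/2}<1.01.$$

Here we used $\mathbb Ee^{t\xi}\le e^{t^2/(2n)}$ twice, the second time after writing $e^{v^2/2}=\mathbb Ee^{vG}$ for a standard Gaussian $G$. The total variation distance is therefore at most $0.05$. Apply Lemma 5 with $\alpha=\delta/16$. ∎

*Proof of Theorem 3.* Halfspaces have VC dimension at most $d+1$, so Theorem 1 gives the upper bound. For bounded $d$, (6) gives the lower bound.

For large $d$, let $n=\lfloor d/4\rfloor$ and $\delta=c_1\min\{1,\sqrt{d/m}\}$. For $c_1$ small enough, $\delta$ meets the condition of Lemma 9 and $K^2e^{3\delta K}\le2^{d/2}$.

Define $Z_i$ as follows. The first $n$ coordinates are the one-hot encoding of $a_i$, and the next $n$ are that of $b_i$. The remaining coordinates range over the binary encodings of the $i$th interval of Lemma 6. Let the head decrease with this encoded integer on $\bigcup_iZ_i$ and be smaller elsewhere. By Lemma 6 it is ideal for every mixture required in Lemma 9.

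The halfspace

$$h_{w,w'}=\Big\{x:\ \sum_{k\le n}w_kx_k+\sum_{k\le n}w'_kx_{n+k}\ge2\Big\}$$

has the required intersection with each cell. Since $d+1\le9n$, Lemma 9 applies. ∎

## D Proof of Proposition 1

*Upper bound.* The terms $1$ and $\sqrt{V/m}$ are immediate from the definition and Theorem 1. For the last term assume $m\ge d$, and sort the domain by decreasing score. The envelope $p^*_x=\max_{y\ge x}p_y$ is nonincreasing and satisfies $p\le p^*\le(1+\gamma)p$.

Following Birgé, keep $\{0\}$ as a block and cut each octave $O_i$ into $\min\{2^i,2^r\}$ equal blocks. By telescoping and the argument of Lemma 3(4), averaging $p^*$ over these blocks changes it in $\ell_1$ by at most $\sum_i2^{i-r}p^*_{2^i}\le6\cdot2^{-r}$. Averaging contracts the $\ell_1$ norm, so it changes $p$ by at most $2\gamma+6\cdot2^{-r}$.

The empirical histogram thus has expected $\ell_1$ error at most

$$2\gamma+6\cdot2^{-r}+\sqrt{(1+d2^r)/m}.$$

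Take $2^r\asymp(m/d)^{1/3}$, and substitute the histogram for $S$ in $d_{\mathcal H}$.

*Lower bound.* It suffices to prove the two bounds

$$c\min\{1,\sqrt{V/m},(d/m)^{1/3}\}\qquad\text{and}\qquad c\min\{\sqrt{V/m},\gamma\}.$$

For both we apply Lemma 9, taking $h_{w,w'}$ to be the prescribed union of cells and $\mathcal H_\omega$ to consist of these sets alone. There are at most $4^n$ of them, so the VC dimension is at most $2n$. If the value of $n$ chosen below is less than $n_0$, the desired bound is $O(m^{-1/2})$ and follows from (6).

For the first bound, take

$$n=\big\lfloor\tfrac12\min\{V,(d^2m)^{1/3}\}\big\rfloor,\qquad\delta=c_1\min\{1,\sqrt{n/m}\}.$$

For $c_1$ small enough, $\delta$ meets the condition of Lemma 9 and $\delta K\le c_1C_1d\le d/30$. Since $m\le2^d$ and $m$ is large,

$$K^2e^{3\delta K}\le C_1^2d^{4/3}2^{2d/3}e^{d/10}\le2^d.$$

So the intervals of Lemma 6 can serve as cells, with the ideal head $f_0(x)=-x$.

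For the second bound, take

$$n=\big\lfloor\min\{V,\gamma^2m\}/(2C_1)\big\rfloor,\qquad\delta=\tfrac18\sqrt{n/m}\le\gamma/8.$$

Since $K\le m\le2^d$, the cells can be distinct single points. The indicator of their union is a $\gamma$-ideal head, because $(1+\delta)/(1-\delta)\le1+\gamma$.

In both cases $2n\le V$, and Lemma 9 gives the required bound. ∎
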